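# A short proof of a closedness criterion for maximal monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Csetnek and Wanka proved that $S+A^*TA$ is maximal monotone whenever $S$ and $T$ are maximal monotone operators on reflexive Banach spaces $X$ and $Y$, $A:X\to Y$ is linear and continuous, and two representative functions of $S$ and $T$ satisfy a feasibility condition and a closedness condition. We give a short, self-contained proof of this theorem. It consists in separating two convex sets and passing to a weak limit. It needs no formula for the conjugate of a sum or composition, no biconjugation, and no duality or surjectivity theorem. The space $X$ remains reflexive, but $Y$ may be any normed space.

**Key Words.** maximal monotone operator, representative function, Fitzpatrick function, closedness condition, penalization

**AMS subject classification.** 47H05, 46N10

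## 1 Introduction

Let $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ be maximal monotone operators and let $A:X\to Y$ be linear and continuous. The operator $S+A^*TA$ is monotone, but its maximality requires a constraint qualification. In reflexive Banach spaces, conditions of interior-point type go back to Rockafellar ([16]) and were refined, among others, in [1], [14] and [15].

Conditions of closedness type were given by Boţ, Grad and Wanka for compositions ([5]) and for sums ([6]), in terms of the Fitzpatrick function ([13]). Boţ, Csetnek and Wanka ([3, Theorem 2]) then treated $S+A^*TA$ with arbitrary representative functions, and showed that their condition is strictly weaker than those of [14] and [15]. Their theorem is the subject of this paper.

The proof in [3] has three ingredients: a conjugate formula for compositions taken from [5], Fenchel's duality theorem, and a characterization of maximality through the duality map. The shortest alternative we know combines an exact formula for the conjugate of a partial infimal convolution with the maximality criterion of Burachik and Svaiter ([12]). Such formulae are derived from closedness conditions in [2] and [7], and a streamlined version of this scheme, for sums under an interior-point condition, is given in [17, Section 5]. Both approaches first convert the closedness condition into a statement of conjugate calculus and then apply an existence theorem.

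We avoid this conversion and work with the set $E$ that appears in the condition. The constraint $y=Ax$ is replaced by the penalty $n\|y-Ax\|$. The penalized problem concerns an open convex set, so it can be settled by plain separation. A weak limit of its approximate solutions lies in the closure of $E$ and satisfies $y=Ax$. The closedness condition then says literally that this limit belongs to $E$, and maximality follows.

Several ingredients are borrowed. The quadratic function in the proof and its use in the last step are those of Simons and Zălinescu ([18]) and Borwein ([1]), also employed in [3]. The separation step is the classical argument behind the sandwich theorem. The general pattern of approximating, bounding and passing to the limit is familiar from Brezis, Crandall and Pazy ([10]). Our contribution is to apply these devices directly to $E$. As a by-product, $Y$ need not be reflexive, a feature already present in Borwein's composition result under an interior-point condition ([1]).

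Section 2 collects the tools, and Section 3 contains the theorem and its proof. Section 4 records some consequences, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Elements of convex analysis

All spaces are real, and $\langle x^*,x\rangle$ is the value of $x^*\in X^*$ at $x\in X$. We write $\operatorname{cl}$ for the norm closure, $\operatorname{dom}(f)=\{f<+\infty\}$, and $\operatorname{pr}_1$ for the projection onto the first factor. For convex sets the norm closure agrees with the weak closure.

**Definition 1.** A set $C$ is *closed regarding* a set $V$ if $\operatorname{cl}(C)\cap V=C\cap V$.

We use the following textbook facts (see [9, Chapters 1 and 3]).

- If $C$ and $U$ are disjoint nonempty convex subsets of a normed space and $U$ is open, then there are a continuous linear functional $L$ and $\mu\in\mathbb R$ with $L\le\mu$ on $C$ and $L>\mu$ on $U$.
- Closed convex sets are weakly closed. Hence continuous convex functions are weakly lower semicontinuous.
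- If $X$ is reflexive, then bounded sequences in $X$ and in $X^*$ have weakly convergent subsequences.

Moreover, by the definition of the dual norm, in every normed space one has
$$\inf_{x}\Big\{\tfrac12\|x\|^2+\langle x^*,x\rangle\Big\}=-\tfrac12\|x^*\|^2. \tag{1}$$

### 2.2 Monotone operators

Let $X$ be a normed space and $S:X\rightrightarrows X^*$ an operator with graph $G(S)$. A pair $(z,z^*)$ is *monotonically related* to $S$ if $\langle x^*-z^*,x-z\rangle\ge0$ for all $(x,x^*)\in G(S)$. The operator is *monotone* if every pair in $G(S)$ has this property. It is *maximal monotone* if, in addition, no other pair has it.

Let $S$ be maximal monotone. Its *Fitzpatrick function* is
$$\varphi_S(x,x^*)=\sup_{(a,a^*)\in G(S)}\big\{\langle x^*,a\rangle+\langle a^*,x\rangle-\langle a^*,a\rangle\big\}=\langle x^*,x\rangle-\inf_{(a,a^*)\in G(S)}\langle x^*-a^*,x-a\rangle .$$
The infimum is zero for $(x,x^*)\in G(S)$ and, by maximality, negative otherwise. Thus
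$$\varphi_S(x,x^*)\ge\langle x^*,x\rangle,\ \text{ with equality if and only if }(x,x^*)\in G(S). \tag{2}$$

**Definition 2.** A *representative function* of $S$ is a convex function $f:X\times X^*\to\mathbb R\cup\{+\infty\}$ such that $f(x,x^*)\ge\langle x^*,x\rangle$ everywhere, with equality on $G(S)$. Its *conjugate* on $X^*\times X$ is the convex function
$$f^*(x^*,x)=\sup_{(u,u^*)\in X\times X^*}\big\{\langle x^*,u\rangle+\langle u^*,x\rangle-f(u,u^*)\big\}.$$

Every representative function in the sense of [3] satisfies this definition. We do not need the lower semicontinuity assumed there.

The next lemma is known (see [11], [15]). We include its proof, whose second half is the argument of [17, Lemma 3.7].

**Lemma 1.** *Let $f$ be a representative function of the maximal monotone operator $S$. Then $f^*(x^*,x)\ge\langle x^*,x\rangle$, with equality if and only if $(x,x^*)\in G(S)$.*

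**Proof.** Restricting the supremum to $G(S)$ gives $f^*(x^*,x)\ge\varphi_S(x,x^*)$. By (2), this yields the inequality and shows that it is strict outside $G(S)$.

Let $(x,x^*)\in G(S)$ and $(u,u^*)\in\operatorname{dom}(f)$. For $0<t<1$, Definition 2 gives
$$\langle x^*+t(u^*-x^*),\,x+t(u-x)\rangle\le(1-t)\langle x^*,x\rangle+tf(u,u^*).$$
Subtracting $\langle x^*,x\rangle$, dividing by $t$ and letting $t\downarrow0$, we get $\langle x^*,u\rangle+\langle u^*,x\rangle-f(u,u^*)\le\langle x^*,x\rangle$. Hence $f^*(x^*,x)\le\langle x^*,x\rangle$. $\square$

## 3 Maximal monotonicity of the operator $S+A^*TA$

From now on $X$ is a reflexive Banach space, $Y$ is a normed space, and $A:X\to Y$ is linear and continuous. The operators $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ are maximal monotone, with representative functions $f_S$ and $f_T$. As in [3], we assume the feasibility condition
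$$A(\operatorname{pr}_1(\operatorname{dom}(f_S)))\cap\operatorname{pr}_1(\operatorname{dom}(f_T))\ne\emptyset. \tag{F}$$
The set
$$E=\big\{(a^*+A^*b^*,x,y,r):\ f_S^*(a^*,x)+f_T^*(b^*,y)\le r\big\}\subseteq X^*\times X\times Y\times\mathbb R$$
is convex, being a linear image of the epigraph of a convex function. With $\Delta_X^A=\{(x,Ax):x\in X\}$, the constraint qualification of [3] reads
$$E\ \text{ is closed regarding }\ X^*\times\Delta_X^A\times\mathbb R. \tag{CQ}$$

**Theorem 1.** *Under the above assumptions, if (CQ) holds, then $S+A^*TA$ is maximal monotone.*

**Proof.** The operator $M=S+A^*TA$ is clearly monotone. Let $(z,z^*)$ be monotonically related to $M$. We must show that $(z,z^*)\in G(M)$. The function
$$k(x^*,x)=\tfrac12\|x-z\|^2+\tfrac12\|x^*-z^*\|^2-\langle x^*,z\rangle-\langle z^*,x\rangle+\langle z^*,z\rangle$$
is convex and continuous, and it satisfies
$$k(x^*,x)+\langle x^*,x\rangle=\tfrac12\|x-z\|^2+\tfrac12\|x^*-z^*\|^2+\langle x^*-z^*,x-z\rangle\ge0. \tag{3}$$

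*Step 1. For every $n\ge1$, the set $E$ meets the open convex set*
$$U_n=\big\{(x^*,x,y,r):\ r+k(x^*,x)+n\|y-Ax\|<2/n\big\}.$$

By Lemma 1, $E$ contains the points
$$\big(a^*+A^*b^*,\,a,\,b,\,\langle a^*,a\rangle+\langle b^*,b\rangle\big),\qquad (a,a^*)\in G(S),\ (b,b^*)\in G(T). \tag{4}$$
Suppose that $E\cap U_n=\emptyset$, and choose $L$ and $\mu$ with $L\le\mu$ on $E$ and $L>\mu$ on $U_n$. Any point of $E$ enters $U_n$ once its last coordinate is lowered enough, so the coefficient of $r$ in $L$ is negative. After rescaling, and since $X$ is reflexive, we may write
$$L(x^*,x,y,r)=\langle x^*,u\rangle+\langle u^*,x\rangle+\langle v^*,y\rangle-r$$
with $u\in X$, $u^*\in X^*$ and $v^*\in Y^*$. Put $w^*=u^*+A^*v^*$. Taking the supremum of $L$ over the points (4) and using (2), we obtain
$$\mu\ge\varphi_S(u,u^*)+\varphi_T(Au,v^*)\ge\langle w^*,u\rangle .$$
For every $(x^*,x)$, the point $(x^*,x,Ax,1/n-k(x^*,x))$ lies in $U_n$, so $L$ exceeds $\langle w^*,u\rangle$ there. That is,
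$$\begin{aligned}
\tfrac1n&<k(x^*,x)+\langle x^*,u\rangle+\langle w^*,x\rangle-\langle w^*,u\rangle\\
&=\Big[\tfrac12\|x-z\|^2+\langle w^*-z^*,x-z\rangle\Big]+\Big[\tfrac12\|x^*-z^*\|^2+\langle x^*-z^*,u-z\rangle\Big]-\langle w^*-z^*,u-z\rangle .
\end{aligned}$$
Taking the infimum of each bracket by (1) gives the contradiction
$$\tfrac1n\le-\tfrac12\|w^*-z^*\|^2-\tfrac12\|u-z\|^2-\langle w^*-z^*,u-z\rangle\le0 .$$

*Step 2. There is a point $(\bar x^*,\bar x,A\bar x,\bar r)\in\operatorname{cl}(E)$ with $\bar r+k(\bar x^*,\bar x)\le0$.*

By (F), there are $x_0,x_0^*,y_0^*$ such that $\alpha=f_S(x_0,x_0^*)+f_T(Ax_0,y_0^*)$ is finite. The definition of the conjugates gives
$$r\ge\langle x^*,x_0\rangle+\langle x_0^*,x\rangle+\langle y_0^*,y\rangle-\alpha\qquad\forall(x^*,x,y,r)\in E. \tag{5}$$
Choose $(x_n^*,x_n,y_n,r_n)\in E\cap U_n$. Inserting (5) into the inequality defining $U_n$, we get
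$$\Big[k(x_n^*,x_n)+\langle x_n^*,x_0\rangle+\langle x_0^*+A^*y_0^*,x_n\rangle-\alpha\Big]+\big(n-\|y_0^*\|\big)\|y_n-Ax_n\|<2/n .$$
As a function of $(x_n^*,x_n)$, the bracket is bounded below and grows quadratically. Hence $(x_n^*)$ and $(x_n)$ are bounded and $\|y_n-Ax_n\|\to0$. The sequence $(r_n)$ is then bounded below by (5), and bounded above because $r_n<2/n-k(x_n^*,x_n)$.

Along a subsequence, $x_n^*\rightharpoonup\bar x^*$, $x_n\rightharpoonup\bar x$ and $r_n\to\bar r$, and therefore $y_n\rightharpoonup A\bar x$. The limit has the required properties, since $\operatorname{cl}(E)$ is weakly closed and $k$ is weakly lower semicontinuous.

*Step 3. The pair $(z,z^*)$ belongs to $G(M)$.*

By (CQ), the point found in Step 2 lies in $E$. Using also (3), we can therefore write $\bar x^*=a^*+A^*b^*$ with
$$f_S^*(a^*,\bar x)+f_T^*(b^*,A\bar x)\le\bar r\le-k(\bar x^*,\bar x)\le\langle\bar x^*,\bar x\rangle=\langle a^*,\bar x\rangle+\langle b^*,A\bar x\rangle .$$
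By Lemma 1, equality holds throughout, $a^*\in S(\bar x)$ and $b^*\in T(A\bar x)$. Thus $(\bar x,\bar x^*)\in G(M)$, and (3) is an equality at this pair. Since $(z,z^*)$ is monotonically related to $M$,
$$\tfrac12\|\bar x-z\|^2+\tfrac12\|\bar x^*-z^*\|^2=-\langle\bar x^*-z^*,\bar x-z\rangle\le0 .$$
Hence $(z,z^*)=(\bar x,\bar x^*)\in G(M)$. $\square$

When $Y$ is reflexive and $f_S,f_T$ are lower semicontinuous, this is [3, Theorem 2].

**Remark 1.** The approaches described in the introduction introduce a function such as
$$h(x,x^*)=\inf_{y^*\in Y^*}\{f_S(x,x^*-A^*y^*)+f_T(Ax,y^*)\}$$
and deduce from (CQ) that
$$h^*(x^*,x)=\min_{y^*\in Y^*}\{f_S^*(x^*-A^*y^*,x)+f_T^*(y^*,Ax)\}.$$
This rests on the description of the epigraph of the conjugate of a composition, and hence on the Fenchel–Moreau theorem. A duality or surjectivity theorem is then still needed to produce a point of the graph. In the proof above neither $h$ nor this formula occurs, and the point is a weak limit. Nothing is quoted beyond the facts listed in Section 2.1.

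## 4 Some consequences

### 4.1 The operators $A^*TA$ and $S+T$

The particular cases in [3, Corollaries 2 and 3] follow at once, the first one now for any normed space $Y$.

**Corollary 1.** *Suppose that $A(X)\cap\operatorname{pr}_1(\operatorname{dom}(f_T))\neq\emptyset$ and that $E_A=\{(A^*y^*,y,r):f_T^*(y^*,y)\le r\}$ is closed regarding $X^*\times A(X)\times\mathbb R$. Then $A^*TA$ is maximal monotone.*

**Proof.** Take $S=0$, with $f_S(x,x^*)=0$ for $x^*=0$ and $+\infty$ otherwise. Then $f_S^*(x^*,x)=f_S(x,x^*)$. Up to the order of the coordinates, $E=X\times E_A$ and $\operatorname{cl}(E)=X\times\operatorname{cl}(E_A)$. Thus (F) and (CQ) hold. $\square$

Taking $Y=X$ and $A=\operatorname{id}_X$ gives the second case.

**Corollary 2.** *Let $Y=X$. Suppose that $\operatorname{pr}_1(\operatorname{dom}(f_S))\cap\operatorname{pr}_1(\operatorname{dom}(f_T))\ne\emptyset$ and that $\{(x^*+y^*,x,y,r):f_S^*(x^*,x)+f_T^*(y^*,y)\le r\}$ is closed regarding $X^*\times\{(x,x):x\in X\}\times\mathbb R$. Then $S+T$ is maximal monotone.*

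### 4.2 A necessary and sufficient condition

Steps 1 and 2 do not use (CQ), and this lets us identify exactly how much closedness is needed. Related characterizations, for surjectivity, were given by Boţ and Grad ([4]). Put
$$Q=\{(x^*,x,Ax,\langle x^*,x\rangle):x\in X,\ x^*\in X^*\}.$$

**Proposition 1.** *Under the standing assumptions of Section 3, including (F), the operator $M=S+A^*TA$ is maximal monotone if and only if $E$ is closed regarding $Q$.*

**Proof.** By Lemma 1, $(x^*,x,Ax,\langle x^*,x\rangle)\in E$ if and only if $(x,x^*)\in G(M)$. For $(w,w^*)\in G(M)$, write $w^*=x_0^*+A^*y_0^*$ with $x_0^*\in S(w)$ and $y_0^*\in T(Aw)$. Then (5) holds with $x_0=w$ and $\alpha=\langle w^*,w\rangle$, and it extends to $\operatorname{cl}(E)$ by continuity. Hence
$$r\ge\langle x^*,w\rangle+\langle w^*,x\rangle-\langle w^*,w\rangle\qquad\forall(x^*,x,Ax,r)\in\operatorname{cl}(E). \tag{6}$$

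Let $M$ be maximal and $(x^*,x,Ax,\langle x^*,x\rangle)\in\operatorname{cl}(E)$. By (6), $(x,x^*)$ is monotonically related to $M$. It therefore lies in $G(M)$, and the point belongs to $E$.

Conversely, let $E$ be closed regarding $Q$ and let $(z,z^*)$ be monotonically related to $M$. Step 2 and (3) give $(\bar x^*,\bar x,A\bar x,\bar r)\in\operatorname{cl}(E)$ with $\bar r\le-k(\bar x^*,\bar x)\le\langle\bar x^*,\bar x\rangle$. The set $\operatorname{cl}(E)$ is stable under increasing the last coordinate, so $(\bar x^*,\bar x,A\bar x,\langle\bar x^*,\bar x\rangle)\in\operatorname{cl}(E)\cap Q\subseteq E$. Thus $(\bar x,\bar x^*)\in G(M)$. Now (6) with $(w,w^*)=(\bar x,\bar x^*)$ gives $\bar r\ge\langle\bar x^*,\bar x\rangle$. So (3) is an equality at this pair, and we conclude as in Step 3. $\square$

## 5 Concluding remarks

The reflexivity of $X$ is used twice: to write down the separating functional and to extract the weak limit. For arbitrary Banach spaces $X$, recent preprints ([8], [19]) give examples in which even Rockafellar's interior-point condition does not ensure the maximality of a sum.

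In [3] it is asked how the conditions (CQ) for different representative functions compare. We do not settle this. Proposition 1 shows, however, that closedness regarding the smaller set $Q$ is the same condition for all pairs $(f_S,f_T)$ satisfying (F).

## References

[1] Borwein, J.M. (2006): *Maximal monotonicity via convex analysis*, Journal of Convex Analysis 13(3–4), 561–586.

[2] Boţ, R.I., Csetnek, E.R. (2008): *An application of the bivariate inf-convolution formula to enlargements of monotone operators*, Set-Valued Analysis 16, 983–997.

[3] Boţ, R.I., Csetnek, E.R., Wanka, G. (2007): *A new condition for maximal monotonicity via representative functions*, Nonlinear Analysis 67, 2390–2402.

[4] Boţ, R.I., Grad, S.-M. (2011): *Closedness type regularity conditions for surjectivity results involving the sum of two maximal monotone operators*, Central European Journal of Mathematics 9; arXiv:1007.3652.

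[5] Boţ, R.I., Grad, S.-M., Wanka, G. (2007): *Maximal monotonicity for the precomposition with a linear operator*, SIAM Journal on Optimization 17, 1239–1252.

[6] Boţ, R.I., Grad, S.-M., Wanka, G. (2007): *Weaker constraint qualifications in maximal monotonicity*, Numerical Functional Analysis and Optimization 28(1–2), 27–41.

[7] Boţ, R.I., László, S. (2011): *On the generalized parallel sum of two maximal monotone operators of Gossez type (D)*, arXiv:1106.2069.

[8] Boţ, R.I. (2026): *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906.

[9] Brezis, H. (2011): *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York.

[10] Brezis, H., Crandall, M.G., Pazy, A. (1970): *Perturbations of nonlinear maximal monotone sets in Banach space*, Communications on Pure and Applied Mathematics 23, 123–144.

[11] Burachik, R.S., Svaiter, B.F. (2002): *Maximal monotone operators, convex functions and a special family of enlargements*, Set-Valued Analysis 10, 297–316.

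[12] Burachik, R.S., Svaiter, B.F. (2003): *Maximal monotonicity, conjugation and the duality product*, Proceedings of the American Mathematical Society 131, 2379–2383.

[13] Fitzpatrick, S. (1988): *Representing monotone operators by convex functions*, Proceedings of the Centre for Mathematical Analysis 20, Australian National University, Canberra, 59–65.

[14] Pennanen, T. (2000): *Dualization of generalized equations of maximal monotone type*, SIAM Journal on Optimization 10(3), 809–835.

[15] Penot, J.-P., Zălinescu, C. (2005): *Some problems about the representation of monotone operators by convex functions*, The ANZIAM Journal 47(1), 1–20.

[16] Rockafellar, R.T. (1970): *On the maximality of sums of nonlinear monotone operators*, Transactions of the American Mathematical Society 149, 75–88.

[17] Simons, S. (2010): *SSDB spaces and maximal monotonicity*, arXiv:1001.0064.

[18] Simons, S., Zălinescu, C. (2004): *A new proof for Rockafellar's characterization of maximal monotone operators*, Proceedings of the American Mathematical Society 132, 2969–2972.

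[19] Yang, W. (2026): *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487.
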